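\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}

\title{Necessary and sufficient dwell-time linear programs with explicit degree bounds for positive impulsive and switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear copositive conditions of Briat for positive impulsive systems are sufficient, but not necessary, for stability under a minimum dwell-time $\bar T>0$. They are shown to become necessary and sufficient for exponential stability when applied to Kronecker powers of the system. For a system of dimension $n$ with decay rate $\eps$, every degree $d\ge(\eps\bar T)^{-1}\log\bigl(e+3n/\sqrt{\eps\bar T}\bigr)$ gives a feasible linear program, whatever the norms of the matrices. The number $3n$ may be replaced by $\sqrt{1+\alpha\bar T}$ if the diagonal entries of the flow matrix are at least $-\alpha\le0$. For $\eps\bar T\le1$, this degree is optimal for these programs in the worst case, up to an absolute factor. Necessary and sufficient conditions with explicit degrees are also given for range dwell-times and for positive switched systems. A partial converse is finally proved for the stabilization conditions.
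\end{abstract}

\section{Introduction}

Positive systems describe the evolution of populations, concentrations and other nonnegative quantities. Their stability can often be certified by a linear function of the state, and hence by linear programming \cite{BCV}. This test is exact for linear time-invariant systems. It is no longer exact when jumps or switches occur at uncertain times.

The systems studied here alternate a flow $\dot x=Ax$, with $A$ Metzler, and jumps $x^+=Jx$, with $J$ nonnegative. Briat \cite[Section 3.3]{Briat17} proved that they are stable under minimum dwell-time $\bar T$ if some $\lambda>0$ satisfies
\begin{equation}\label{eq:briat}
\lambda^\T A<0,\qquad \lambda^\T\bigl(Je^{A\bar T}-I\bigr)<0 .
\end{equation}
He also gave equivalent clock-dependent conditions that are affine in $(A,J)$, and treated range dwell-times, stabilization and switched systems. The conditions follow the pattern of \cite{GC,Zap} and were later extended to performance analysis \cite{Briat20}.

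Several ways of removing the conservatism of such tests are known. For switched systems, Chesi et al.\ \cite{Chesi} obtained semidefinite conditions on polynomial Lyapunov functions that are necessary for a sufficiently large degree; see also \cite{Xiang}. Briat, Ferrante and Prieur \cite{BFP} characterize dwell-time stability through general Lyapunov functionals. The Lyapunov exponent can be computed by discretization \cite{CGPS,MP}, and \cite{MP} gives a second-order error bound, evaluated a posteriori in an extremal multinorm. For positive systems, copositive polynomials appear in \cite{Zhao}, and Kronecker lifts are used in \cite{OM} to characterize moment stability under random jumps.

A priori bounds are available for the joint spectral radius of $m$ matrices. In the nonnegative case, Kronecker powers of degree $d$ approximate it within a factor $m^{1/d}$ \cite{BN,Prot}, and the hierarchy of \cite{GS}, which has $nm^d$ unknowns, within $n^{1/(d+1)}$. These methods need a finite family, whereas dwell-times vary in a continuum. The sum of squares bound $\binom{n+d-1}{d}^{1/(2d)}$ of \cite{PJ} does not involve $m$, but it reaches a fixed accuracy only when $d$ grows linearly with $n$. The program then has exponential size.

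We show that the conditions \eqref{eq:briat}, written for the Kronecker powers of the system, characterize exponential stability (Theorem~\ref{th:main}). The main contribution is the bound on the degree. If the system has decay rate $\eps$, then every
\begin{equation}\label{eq:degree}
d\ge\frac{\log(e+\Lambda)}{\eps\bar T},\qquad\text{where}\quad
\Lambda=\frac{\min\{3n,\sqrt{1+\alpha\bar T}\}}{\sqrt{\eps\bar T}},\quad \alpha=\max_i(-A_{ii}),
\end{equation}
gives a feasible program. For fixed $\eps\bar T$, a linear program of size $n^{O(\log n)}$ therefore always suffices, and the size is polynomial in $n$ if $\alpha\bar T$ is bounded. For $\eps\bar T\le1$, the order of \eqref{eq:degree} is optimal for these programs, and for small $\eps\bar T$ we determine the worst-case value of $d\eps\bar T$ up to an additive constant (Theorem~\ref{th:opt}).

The idea of averaging Kronecker powers comes from \cite{BN,Prot}. What allows it to be used here is a lower bound on the curvature of the logarithm of the entries of $e^{At}$ which, for Hurwitz $A$, does not involve the norm of $A$. We derive this bound from a theorem of O'Cinneide and Yao on phase-type densities \cite{OC,Yao}.

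\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:stab} contains the stability results and their optimality. Section~\ref{sec:stabz} gives a partial converse for stabilization, and Section~\ref{sec:sw} treats switched systems.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise. We write $\one$ for the vector of ones, $\mathbf e_j$ for the $j$-th basis vector and $X^{\otimes d}$ for the $d$-th Kronecker power of $X$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm and its induced norm, so that $\|X^{\otimes d}\|=\|X\|^d$.

\section{Preliminaries}\label{sec:prelim}

Let $A\in\mathbb R^{n\times n}$ be Metzler and $J\in\mathbb R^{n\times n}$ be nonnegative. The system under study is
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)\quad(t\ne t_k),\qquad x(t_k^+)=Jx(t_k)\quad(k\ge1),\qquad x(0)=x_0\ge0,
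\end{equation}
with $t_0=0$ and dwell-times $T_k=t_{k+1}-t_k$. A sequence is admissible for the minimum dwell-time $\bar T>0$ if all $T_k\ge\bar T$, and for the range $[T_{min},T_{max}]$ if all $T_k$ lie in that interval.

The system has \emph{decay rate} $\eps>0$ if there is an $M$ such that $\|x(t)\|\le Me^{-\eps t}\|x_0\|$ for all $t\ge0$, all $x_0\ge0$ and all admissible sequences. It is \emph{exponentially stable} if it has some decay rate. In that case
\begin{equation}\label{eq:prod}
\|Je^{A\theta_k}\cdots Je^{A\theta_1}\|\le Me^{-\eps(\theta_1+\dots+\theta_k)}
\end{equation}
for all admissible dwell-times $\theta_i$. Under a minimum dwell-time, $A$ is then also Hurwitz, because $T_0$ can be arbitrarily large.

For an integer $d\ge1$, the vector $x^{\otimes d}$ obeys a positive impulsive system with matrices
\[
\cA=\sum_{i=1}^d I^{\otimes(i-1)}\otimes A\otimes I^{\otimes(d-i)},\qquad \cJ=J^{\otimes d}.
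\]
We have $e^{\cA t}=(e^{At})^{\otimes d}$, so each entry of $e^{\cA t}$ is a product of $d$ entries of $e^{At}$.

Let $\alpha=\max\{0,-A_{11},\dots,-A_{nn}\}$, and let $s$ be the maximum of $0$ and the real parts of the eigenvalues of $A$. Define
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\min\bigl\{3(n+s\tau),\sqrt{1+\alpha\tau}\bigr\}\ge1 .
\end{equation}
The power series of $e^{(A+\alpha I)t}$ has nonnegative coefficients. Hence $(e^{At})_{ij}$ is positive for all $t>0$ if $j$ is reachable from $i$ in the graph of $A$ (including $i=j$), and is identically zero otherwise.

We use the following steepest increase theorem, conjectured and partly proved by O'Cinneide and completed by Yao; see also \cite{HHHT}.

\begin{proposition}[\cite{OC,Yao}]\label{prop:yao}
Let $S\in\mathbb R^{n\times n}$ be Metzler and Hurwitz with $S\one\le0$, and let $w$ be a probability vector. Then the phase-type density $g(t)=-w^\T e^{St}S\one$ is such that $g(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.
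\end{proposition}

Its matrix form is as follows.

\begin{corollary}\label{cor:yao}
If $A$ is Metzler and $s=0$, then $tAe^{At}\le(n-1)e^{At}$ for all $t>0$.
\end{corollary}
\begin{proof}
By considering $A-\eta I$ and letting $\eta\downarrow0$, we may assume that $A$ is Hurwitz. Fix $j$. The nonzero entries of column $j$ of $e^{At}$ are unchanged when $A$ is replaced by its principal submatrix on the indices from which $j$ is reachable. This submatrix is Metzler and Hurwitz, so we may assume that $j$ is reachable from every index.

Then $v=-A^{-1}\mathbf e_j=\int_0^\infty e^{At}\mathbf e_j\,dt$ is positive, and $S=\diag(v)^{-1}A\diag(v)$ satisfies $S\one=-\mathbf e_j/v_j$. For $w=\mathbf e_i$ we get $g(t)=(e^{At})_{ij}/v_i$. Differentiating $g(t)/t^{n-1}$ gives the result.
\end{proof}

\section{Stability of linear positive impulsive systems}\label{sec:stab}

We first prove three estimates on the flow. They are then applied to minimum and range dwell-times, after which we show that the minimum dwell-time degree is optimal.

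\subsection{Estimates for the exponential of a Metzler matrix}

\begin{lemma}\label{lem:curv}
Assume that $s=0$, and let $f$ be a nonzero entry of $e^{At}$. Then, for all $t>0$,
\[
t^2(\log f)''(t)\ge 4n\,t(\log f)'(t)-5n^2 .
\]
\end{lemma}
\begin{proof}
Fix $t>0$ and an integer $m\ge1$, and put $\beta=(m+1)n/t$. For $r\ge t$, Corollary~\ref{cor:yao} at time $r/(m+1)$ gives $(\beta I-A)e^{Ar/(m+1)}\ge0$. Raising this matrix to the power $m+1$ gives $(\beta I-A)^{m+1}e^{Ar}\ge0$. Thus $\phi(r)=e^{-\beta r}f(r)$ satisfies
\[
\psi(r):=(-1)^{m+1}\phi^{(m+1)}(r)\ge0\qquad(r\ge t).
\]
The function $\phi$ and its derivatives decay exponentially. Repeated integration therefore gives the usual representation of multiply monotone functions \cite{Will}:
\[
(-1)^j\phi^{(j)}(t)=\int_t^\infty\frac{(r-t)^{m-j}}{(m-j)!}\,\psi(r)\,dr,\qquad 0\le j\le m .
\]
For $m\ge2$, the Cauchy--Schwarz inequality applied to $j=0,1,2$ yields $\phi\phi''\ge\frac{m-1}{m}(\phi')^2$ at $t$. This also holds for $m=1$, where $\phi''=\psi$. Hence, at $t$,
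\[
(\log f)''=(\log\phi)''\ge-\frac1m\Bigl(\frac{\phi'}{\phi}\Bigr)^2 .
\]
Let $u=n-t(\log f)'(t)$, which is positive by Corollary~\ref{cor:yao}. Then $-t\phi'(t)/\phi(t)=mn+u$. Choose $m=\lfloor u/n\rfloor+1$, so that $u/n\le m\le u/n+1$. We obtain
\[
-t^2(\log f)''(t)\le mn^2+2nu+\frac{u^2}{m}\le n^2+4nu=5n^2-4n\,t(\log f)'(t).\qedhere
\]
\end{proof}

This inequality is affine in $\log f$, so it can be summed over the $d$ factors of an entry of $e^{\cA t}$. It follows that such an entry cannot have a narrow peak.

\begin{lemma}\label{lem:peak}
Let $A$ be any Metzler matrix, let $F$ be a nonzero entry of $e^{\cA t}$, and let $0<t\le\tau$. If $p=tF'(t)/F(t)$ is nonnegative, then
\[
F(te^h)\ge e^{ph-1}F(t)\qquad\text{for }0\le h\le\frac1{\kappa(\tau)\sqrt d}.
\]
\end{lemma}
\begin{proof}
Put $L(h)=\log\bigl(F(te^h)/F(t)\bigr)$. We use the inequality $e^z-1-z\le z^2$, valid for $0\le z\le5/3$.

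\smallskip\noindent\textbf{Case $\kappa(\tau)=\sqrt{1+\alpha\tau}$.} Write $F(r)=e^{-d\alpha r}\sum_kc_kr^k$ with $c_k\ge0$. The probability distribution on the integers $k\ge0$ proportional to $c_kt^k$ has mean $p+d\alpha t$. By Jensen's inequality,
\[
L(h)\ge(p+d\alpha t)h-d\alpha t(e^h-1)\ge ph-d\alpha th^2\ge ph-1 .
\]

\noindent\textbf{Case $\kappa(\tau)=3b$, where $b=n+s\tau$.} Here $h\le1/3$, so $r=te^h\le2\tau$. Apply Lemma~\ref{lem:curv} to $A-sI$ and sum over the factors of $F$. Since $L'=r(\log F)'$ and $L''=L'+r^2(\log F)''$, this gives
\[
L''\ge(4n+1)L'-d(5n^2+4nsr)\ge\gamma L'-K,\qquad \gamma=4n+1,\quad K=5db^2 .
\]
As $L'(0)=p\ge0$, we get $L'(h)\ge p-K(e^{\gamma h}-1)/\gamma$. Moreover $\gamma h\le5bh\le5/3$. A second integration yields
\[
L(h)\ge ph-K\,\frac{e^{\gamma h}-1-\gamma h}{\gamma^2}\ge ph-Kh^2\ge ph-\frac59 .\qedhere
\]
\end{proof}

The third estimate produces a matrix that dominates $e^{\cA\bar T}$, decreases along the flow, and is built from admissible dwell-times only.

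\begin{lemma}\label{lem:R}
Let $A$ be Metzler and Hurwitz, and let $\kappa=\kappa(\bar T)$. There is a nonnegative measure $\mu$ on $[\bar T,\infty)$ such that $R=\int e^{\cA\theta}\mu(d\theta)$ is finite and
\begin{equation}\label{eq:R}
R\ge e^{\cA\bar T},\qquad R\cA\le0,\qquad
\int e^{-y\theta/\bar T}\mu(d\theta)\le e^{-y}\Bigl(1+\frac{\kappa\sqrt d}{y}\Bigr)\quad\text{for all }y>0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $h=1/(\kappa\sqrt d)$, $T'=\bar Te^h$ and $\nu=1/(h\bar T)$. We claim that
\begin{equation}\label{eq:der}
e^{\cA\bar T}\cA\le\nu e^{\cA T'} .
\end{equation}
Only the entries $F$ with $F'(\bar T)>0$ need to be checked. For these, Lemma~\ref{lem:peak} and $e^{z-1}\ge z$ give $F(T')\ge phF(\bar T)=h\bar TF'(\bar T)$, which proves \eqref{eq:der}.

Let $\mu$ be the unit mass at $\bar T$ plus $\nu$ times Lebesgue measure on $[T',\infty)$. Since $\cA$ is Hurwitz, $R$ is finite and $R\cA=e^{\cA\bar T}\cA-\nu e^{\cA T'}\le0$. The first inequality in \eqref{eq:R} is clear. The last one follows by integration, using $T'\ge\bar T$.
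\end{proof}

\subsection{Stability under minimum dwell-time}

We can now state the main result. For $d=1$, statements (b) and (d) are conditions of \cite{Briat17}.

\begin{theorem}[Minimum dwell-time]\label{th:main}
Let $A$ be Metzler, $J$ be nonnegative and $\bar T>0$. The following are equivalent:
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is exponentially stable under minimum dwell-time $\bar T$.
\item For some $d\ge1$, there is a positive vector $\lambda\in\mathbb R^{n^d}$ such that
\begin{equation}\label{eq:Ld}
\lambda^\T\cA<0,\qquad\lambda^\T\bigl(\cJ e^{\cA\bar T}-I\bigr)<0.\tag{$\mathrm L_d$}
\end{equation}
\item The program \eqref{eq:Ld} is feasible for all sufficiently large $d$.
\item For some $d\ge1$, there is a differentiable $\zeta:[0,\bar T]\to\mathbb R^{n^d}$ with $\zeta(\bar T)>0$ and, for all $\tau\in[0,\bar T]$,
\[
\zeta(\bar T)^\T\cA<0,\qquad\zeta(\tau)^\T\cA-\dot\zeta(\tau)^\T\le0,\qquad\zeta(\bar T)^\T\cJ-\zeta(0)^\T<0 .
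\]
\end{enumerate}
Moreover, suppose that the system has decay rate $\eps$, and put $\kappa=\min\{3n,\sqrt{1+\alpha\bar T}\}$ and $\Lambda=\kappa/\sqrt{\eps\bar T}$. Then the conditions in (b) and (d) are feasible for every $d$ such that
\begin{equation}\label{eq:y}
\sqrt y\,(e^y-1)>\Lambda,\qquad y=d\eps\bar T .
\end{equation}
In particular, they are feasible for every $d\ge\log(e+\Lambda)/(\eps\bar T)$.
\end{theorem}
\begin{proof}
\textbf{Proof of (a) $\Rightarrow$ (c) and of the degree bound.} The matrix $A$ is Hurwitz, so $\kappa=\kappa(\bar T)$. Let $d$ satisfy \eqref{eq:y}, and take $\mu$ and $R$ from Lemma~\ref{lem:R}. Since $\kappa\sqrt d=\Lambda\sqrt y$,
\[
q:=\int e^{-d\eps\theta}\mu(d\theta)\le e^{-y}\bigl(1+\Lambda/\sqrt y\bigr)<1 .
\]
By the mixed-product rule,
\[
(\cJ R)^k=\int\!\cdots\!\int\bigl(Je^{A\theta_k}\cdots Je^{A\theta_1}\bigr)^{\otimes d}\,\mu(d\theta_1)\cdots\mu(d\theta_k).
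\]
Hence \eqref{eq:prod} gives $\|(\cJ R)^k\|\le M^dq^k$. Let $g^\T=-\one^\T\cA^{-1}>0$ and define
\[
\lambda^\T=g^\T\sum_{k\ge0}(\cJ R)^k,\qquad\text{so that}\qquad\lambda^\T=g^\T+\lambda^\T\cJ R>0 .
\]
Using $\lambda^\T\cJ\ge0$ and \eqref{eq:R}, we find
\[
\lambda^\T\cA=-\one^\T+\lambda^\T\cJ(R\cA)<0,\qquad
\lambda^\T\cJ e^{\cA\bar T}\le\lambda^\T\cJ R=\lambda^\T-g^\T<\lambda^\T .
\]
Finally, $y\ge\log(e+\Lambda)$ implies $y\ge1$ and $e^y-1>\Lambda$, hence \eqref{eq:y}.

\smallskip\noindent\textbf{Proof of (c) $\Rightarrow$ (b) $\Rightarrow$ (a).} The first implication is trivial. The strict inequalities \eqref{eq:Ld} persist when $\cA$ is replaced by $\cA+\eta I$ for a small $\eta>0$. Since $e^{\cA\tau}\ge0$, it follows that
\begin{equation}\label{eq:all}
\lambda^\T e^{\cA\tau}\le e^{-\eta\tau}\lambda^\T\quad(\tau\ge0),\qquad
\lambda^\T\cJ e^{\cA\theta}\le e^{-\eta\theta}\lambda^\T\quad(\theta\ge\bar T).
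\end{equation}
Thus $V(x)=\lambda^\T x^{\otimes d}$ satisfies $V(x(t))\le e^{-\eta t}V(x_0)$. For $x\ge0$, $V(x)$ lies between two positive multiples of $\|x\|^d$. The system therefore has decay rate $\eta/d$.

\smallskip\noindent\textbf{Proof of (b) $\Leftrightarrow$ (d) for each fixed $d$.} This is the equivalence of \cite{Briat17} for the pair $(\cA,\cJ)$; we include a short argument. Under (d), the function $\zeta(\tau)^\T e^{\cA(\bar T-\tau)}$ is nondecreasing. Hence $\zeta(\bar T)^\T\cJ e^{\cA\bar T}<\zeta(0)^\T e^{\cA\bar T}\le\zeta(\bar T)^\T$, and $\lambda=\zeta(\bar T)$ solves \eqref{eq:Ld}.

Conversely, choose $w>\cJ^\T\lambda$ so close to $\cJ^\T\lambda$ that $v=\lambda-e^{\cA^\T\bar T}w>0$. Choose a scalar $b$ with $bv\ge\cA^\T v$. Then $\zeta(\tau)=e^{\cA^\T\tau}w+e^{b(\tau-\bar T)}v$ satisfies (d).
\end{proof}

The theorem also bounds the decay rate that is lost at a given degree, including $d=1$.

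\begin{corollary}
Suppose that \eqref{eq:sys} has decay rate $\eps$ under minimum dwell-time $\bar T$, and let
\[
0\le\eta\le\eps-\frac{\log(e+\kappa\sqrt d)}{d\bar T}.
\]
Then \eqref{eq:Ld} is feasible for the pair $(A+\eta I,J)$, and so certifies the rate $\eta$.
\end{corollary}
\begin{proof}
The shifted system has decay rate $\eps-\eta$, and its constant $\kappa$ is no larger. The number $y=d(\eps-\eta)\bar T$ satisfies $y(e^y-1)>\kappa\sqrt d$, which implies \eqref{eq:y} for that system.
\end{proof}

\subsection{Stability under range dwell-time}

Here $A$ may be unstable. Let $0<T_{min}\le T_{max}<\infty$ and $\kappa=\kappa(T_{max})$. Let $\Theta_d$ consist of $T_{max}$ and the points $T_{min}e^{i/(\kappa\sqrt d)}$, $i=0,1,\dots$, that are smaller than $T_{max}$. For $d=1$, statement (b) below is the condition of \cite[Section 3.5]{Briat17}. Statement (c) replaces it by a test on a single matrix.

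\begin{theorem}[Range dwell-time]\label{th:range}
Let $A$ be Metzler and $J$ be nonnegative. The following are equivalent:
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is exponentially stable under range dwell-time $[T_{min},T_{max}]$.
\item For some $d$, there is a $\lambda>0$ with $\lambda^\T(e^{\cA\theta}\cJ-I)<0$ for all $\theta\in[T_{min},T_{max}]$.
\item For some $d$, the spectral radius of $\sum_{\theta\in\Theta_d}e^{\cA\theta}\cJ$ is smaller than $1/e$.
\end{enumerate}
If the system has decay rate $\eps$, then (b) and (c) hold for every $d$ such that
\begin{equation}\label{eq:range}
d\eps T_{min}>1+\log\bigl(2+\kappa\sqrt d\,\log(T_{max}/T_{min})\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $R=e\sum_{\theta\in\Theta_d}e^{\cA\theta}$.

\smallskip\noindent\textbf{Proof of (a) $\Rightarrow$ (c).} By \eqref{eq:prod}, $\|(\cJ R)^k\|\le M^d\bigl(|\Theta_d|e^{1-d\eps T_{min}}\bigr)^k$. Also $|\Theta_d|\le2+\kappa\sqrt d\log(T_{max}/T_{min})$. Under \eqref{eq:range}, which holds for large $d$, the matrix $\cJ R$ is therefore Schur stable, and so is $R\cJ$.

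\smallskip\noindent\textbf{Proof of (c) $\Rightarrow$ (b), with the same $d$.} A nonzero entry $F$ of $e^{\cA\theta}$ attains its maximum over the interval at an endpoint, which lies in $\Theta_d$, or at a point where $F'=0$. In the second case, Lemma~\ref{lem:peak} with $p=0$ shows that the value of $F$ at the next point of $\Theta_d$ is at least $1/e$ times the maximum. Hence $e^{\cA\theta}\le R$ on the whole interval, and $\lambda^\T=\one^\T\sum_{k\ge0}(R\cJ)^k$ satisfies (b).

\smallskip\noindent\textbf{Proof of (b) $\Rightarrow$ (a).} By compactness, $\lambda^\T e^{\cA\theta}\cJ\le r\lambda^\T$ on the interval for some $r<1$. So $\lambda^\T x(t_k)^{\otimes d}$ decays geometrically. This gives (a) because the dwell-times are bounded.
\end{proof}

\subsection{Optimality of the degree}

Rescaling time, we take $\bar T=1$ in this subsection. Let $n\ge2$, $a\in[2,\infty]$ and $0<\eps\le1$. Consider all positive systems of dimension at most $n$ that have $\alpha\le a$ and decay rate $\eps$ under minimum dwell-time $1$. Let $D$ be the least integer such that, for each of them, \eqref{eq:Ld} is feasible for some $d\le D$.

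\begin{theorem}[Optimal degree]\label{th:opt}
Put $\kappa=\min\{3n,\sqrt{1+a}\}$ and $\Lambda=\kappa/\sqrt\eps$. There are absolute constants $c,C>0$ such that:
\begin{enumerate}[(a)]
\item $c\log\Lambda\le\eps D\le C\log\Lambda$.
\item If $\eps\le c/\log\kappa$, then $\bigl|\eps D-\log\Lambda+\tfrac12\log\log\Lambda\bigr|\le C$.
\end{enumerate}
\end{theorem}

The lower bounds come from Markov chains. Let $Q$ be Metzler with $Q\one=0$, let $w$ be a probability vector, and set
\begin{equation}\label{eq:markov}
A=Q-\eps I,\qquad J=\one w^\T .
\end{equation}
The matrices $e^{Qt}$ and $J$ are row-stochastic, so this system has decay rate $\eps$. Let $p_\theta^\T=w^\T e^{Q\theta}$ be the law of the chain at time $\theta$, and define
\[
B(\theta,\theta')=\sum_j\sqrt{p_\theta(j)p_{\theta'}(j)},\qquad
G_d=\sup_{\theta\in[1,2]}\int_1^2B(\theta,\theta')^d\,d\theta' .
\]
A solution of \eqref{eq:Ld} has to dominate all the product laws $p_\theta^{\otimes d}$, up to a discount. This is the situation of minimax universal coding \cite{Sht}, and it leads to the following obstruction.

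\begin{lemma}\label{lem:test}
If \eqref{eq:Ld} is feasible for \eqref{eq:markov}, then $y=d\eps$ satisfies $(1+y)e^y\ge1/(eG_d)$.
\end{lemma}
\begin{proof}
Normalize $\lambda^\T\one=1$, so that $\lambda^\T\cJ=(w^{\otimes d})^\T$. Let $\mathcal I=[1,1+1/(1+y)]$. By \eqref{eq:all}, $p_\theta^{\otimes d}\le e^{y\theta}\lambda\le e^{y+1}\lambda$ for $\theta\in\mathcal I$. Summing over the $n^d$ coordinates and using the Cauchy--Schwarz inequality, we obtain
\[
|\mathcal I|=\sum_j\int_{\mathcal I}p_\theta^{\otimes d}(j)\,d\theta
\le e^{\frac{y+1}2}\sum_j\sqrt{\lambda_j}\int_{\mathcal I}\sqrt{p_\theta^{\otimes d}(j)}\,d\theta
\le e^{\frac{y+1}2}\Bigl(\int_{\mathcal I}\int_{\mathcal I}B^d\Bigr)^{1/2}.
\]
The double integral is at most $|\mathcal I|G_d$. Hence $|\mathcal I|\le e^{y+1}G_d$.
\end{proof}

\begin{lemma}\label{lem:chains}
There is an absolute constant $C_0$ with the following properties.
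\begin{enumerate}[(a)]
\item For every integer $m\ge1$, some chain with $m+1$ states and $\max_i|Q_{ii}|=m$ satisfies $eG_d\le40/\sqrt{md}$ for all $d$.
\item For every $m=2^K$ with $K\ge2$ an integer, some chain with $2m-4$ states and $\max_i|Q_{ii}|\le m^2/32$ satisfies $eG_d\le C_0/(m\sqrt d)$ for all $d\ge C_0K^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta,\theta'\in[1,2]$ and $\Delta=|\theta-\theta'|$. For any chain, $1-B=\frac12\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2^2$, and Cauchy--Schwarz gives $\|p_\theta-p_{\theta'}\|^2\le8(1-B)$.

\smallskip\noindent\textbf{Proof of (a).} Take the chain on $\{0,\dots,m\}$ that starts at $m$ and moves from $k$ to $k-1$ at rate $k$. Its law is binomial with parameters $m$ and $e^{-\theta}$. Thus $B=B_1^m$, where $B_1$ corresponds to $m=1$, and
\[
1-B_1\ge\tfrac12\bigl(e^{-\theta/2}-e^{-\theta'/2}\bigr)^2\ge\Delta^2/(8e^2).
\]
So $B^d\le\exp(-md\Delta^2/(8e^2))$ and $eG_d\le e^2\sqrt{8\pi/(md)}\le40/\sqrt{md}$.

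\smallskip\noindent\textbf{Proof of (b).} Take disjoint cycles $\mathbb Z/\ell\mathbb Z$ of lengths $\ell=4,8,\dots,m$. On the cycle of length $\ell$, the chain moves from $k$ to $k+1$ at rate
\[
\beta_\ell=\frac{\ell}{8\sin(2\pi/\ell)}\le\frac{\ell^2}{32}.
\]
It starts at the point $0$ of that cycle with probability $w_\ell$. Choose these $K-1$ probabilities so that $w_m\ge1/2$ and all $w_\ell\ge1/(2K)$. Then $1-B=\sum_\ell w_\ell(1-B_\ell)$, where $B_\ell$ refers to the chain $X$ conditioned on the cycle of length $\ell$. For this conditioned chain,
\[
\chi_\ell(\theta):=\mathbb E\,e^{2\pi\mathrm iX_\theta/\ell}
=\exp\bigl(\beta_\ell\theta(e^{2\pi\mathrm i/\ell}-1)\bigr)
=e^{-\theta(\ell/8)\tan(\pi/\ell)}\,e^{\mathrm i\ell\theta/8}.
\]
Since $\tan(\pi/\ell)\le4/\ell$, we have $|\chi_\ell|\ge1/e$ on $[1,2]$. If $\ell\Delta\le4$, it follows that
\[
\sqrt{8(1-B_\ell)}\ge|\chi_\ell(\theta)-\chi_\ell(\theta')|\ge\frac2e\sin\frac{\ell\Delta}{16}\ge\frac{\ell\Delta}{4\pi e}.
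\]
Hence $1-B_\ell\ge c_0(\ell\Delta)^2$ with $c_0=10^{-4}$.

If $m\Delta\le4$, the choice $\ell=m$ gives $1-B\ge c_0m^2\Delta^2/2$. Otherwise, as $\Delta\le1$, one of the lengths satisfies $2<\ell\Delta\le4$, which gives $1-B\ge2c_0/K$. Therefore
\[
G_d\le\frac{\sqrt{2\pi/c_0}}{m\sqrt d}+e^{-2c_0d/K}.
\]
For $d\ge K^2/c_0^2$, we have $c_0d/K\ge\sqrt d\ge K$. The last term is then at most $e^{-K}e^{-\sqrt d}\le1/(m\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
We have $\Lambda\ge\kappa\ge\sqrt3$. Let $Y$ solve $\sqrt Y(e^Y-1)=\Lambda$. Then $Y=\log\Lambda-\frac12\log\log\Lambda+O(1)$ uniformly for $\Lambda\ge\sqrt3$. Theorem~\ref{th:main} gives $\eps D\le Y+1$, which proves both upper bounds.

For the lower bounds, note that if $\lambda$ solves \eqref{eq:Ld}, then $\lambda^{\otimes k}$ solves $(\mathrm L_{kd})$. Every multiple of a feasible degree is thus feasible.

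\smallskip\noindent\textbf{Lower bound in (a).} Use Lemma~\ref{lem:chains}(a) with $m=\min\{n-1,\lfloor a\rfloor-1\}\ge\kappa/6$. The system \eqref{eq:markov} has dimension at most $n$ and $\alpha=m+\eps\le a$. A feasible degree $d$ has a multiple $d'$ with $1\le y':=d'\eps\le\max\{d\eps,2\}$. By Lemma~\ref{lem:test},
\[
e^{2y'}\ge(1+y')e^{y'}\ge\frac{\sqrt{md'}}{40}\ge\frac1{40}\sqrt{\frac{\kappa}{6\eps}}\ge\frac{\sqrt\Lambda}{100}.
\]
Hence $d\eps\ge\frac18\log\Lambda$ once $\Lambda$ exceeds an absolute constant. For the remaining bounded values of $\Lambda$, use $\eps D\ge\eps\ge\Lambda^{-2}$.

\smallskip\noindent\textbf{Lower bound in (b).} If $\kappa<24$, use Lemma~\ref{lem:chains}(a) with $m=1$. Otherwise use Lemma~\ref{lem:chains}(b), with $m$ the power of two in $(\kappa/12,\kappa/6]$. In both cases the system has dimension at most $n$ and $\alpha\le a$. By Lemma~\ref{lem:test}, there is an absolute constant $C_1\ge1$ such that every feasible $d\ge C_1\log^2\kappa$ satisfies
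\[
(1+y)e^y\ge\kappa\sqrt d/C_1=\Lambda\sqrt y/C_1,\qquad y=d\eps .
\]
If also $y\ge1$, then $\sqrt y\,e^y\ge\Lambda/(2C_1)$. For $\Lambda\ge e$, this forces
\[
y\ge y_0:=\log\Lambda-\tfrac12\log\log\Lambda-\log(2C_1).
\]
Now let $\eps\le c/\log\kappa$ with $c$ small enough. Then $\Lambda$ is large, and
\[
y_0/2\ge\tfrac14\log\Lambda\ge\max\{1,\,C_1\eps\log^2\kappa\}.
\]
So no degree with $d\eps\in[y_0/2,y_0)$ is feasible. Every degree with $d\eps<y_0$ has a multiple in that range, and is therefore infeasible too. Hence $\eps D\ge y_0$.
\end{proof}

\begin{remark}[Swapped and dual conditions]
Two variants of \eqref{eq:briat} used in \cite{Briat17} meet the same obstruction. If $\lambda>0$ satisfies the swapped conditions $\lambda^\T\cA<0$ and $\lambda^\T e^{\cA\bar T}\cJ<\lambda^\T$, then $e^{\cA^\T\bar T}\lambda$ solves \eqref{eq:Ld}. The dual conditions are \eqref{eq:Ld} for the transposed pair. For $(A,J)$ as in \eqref{eq:markov}, the pair $(\diag(A,A^\T),\diag(J,J^\T))$ has twice the dimension and still has decay rate $\eps$. Its primal and dual programs both contain the program for $(A,J)$ as a diagonal block.
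\end{remark}

\subsection{Computational considerations and example}

The program \eqref{eq:Ld} is invariant under permutations of the Kronecker factors, so $\lambda$ may be taken symmetric. It then asks for a homogeneous polynomial $V$ of degree $d$ such that
\[
V(x),\qquad-\nabla V(x)^\T Ax,\qquad V(x)-V(Je^{A\bar T}x)
\]
have a positive coefficient on every monomial of degree $d$. This is a linear program with $\binom{n+d-1}{d}\le n^d$ unknowns and three times as many inequalities. Together with \eqref{eq:degree}, this gives the sizes announced in the introduction. Infeasibility is also informative: it rules out every decay rate $\eps$ that satisfies \eqref{eq:y}.

\begin{example}
Take $\bar T=1$ and
\[
A=\begin{bmatrix}-4/3&1\\0&-1/3\end{bmatrix},\qquad J=\begin{bmatrix}1&0\\1&0\end{bmatrix}.
\]
This system has the form \eqref{eq:markov} with $\eps=1/3$. Under the normalization $\lambda_1+\lambda_2=1$, the conditions \eqref{eq:briat} require both $\lambda_1<1/4$ and $\lambda_1>e^{-4/3}>0.26$, so they are infeasible. Here $\Lambda=\sqrt7$, and \eqref{eq:y} guarantees feasibility for all $d\ge4$.

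In fact $d=2$ suffices. For $V=x_1^2+3x_1x_2+6x_2^2$ we have $-\nabla V^\T Ax=\frac83x_1^2+3x_1x_2+x_2^2$. The coefficients of $V(Je^Ax)=10e^{-2/3}\bigl(e^{-1}x_1+(1-e^{-1})x_2\bigr)^2$ are smaller than $0.7$, $2.4$ and $2.1$, respectively.
\end{example}

\section{Stabilization of linear positive impulsive systems}\label{sec:stabz}

For $d>1$, the lifted jump matrix is no longer affine in the controller gain, and we do not obtain an exact design condition. Averaging over dwell-times does give a partial converse to the design conditions of \cite[Section 4.3]{Briat17}. Consider
\[
\dot x=Ax+B_cu_c,\qquad x(t_k^+)=Jx(t_k)+B_du_d(t_k),
\]
with arbitrary real matrices. Write $h=(T_0,\dots,T_{k-1})$ for the past dwell-times. A \emph{controller with memory} has the form
\[
u_c(t_k+\tau)=K_h(\tau)x(t_k+\tau),\qquad u_d(t_{k+1})=H_h(T_k)x(t_{k+1}),
\]
where the gains are uniformly bounded and jointly Borel measurable in their arguments.

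\begin{theorem}[Partial converse for stabilization]\label{th:stabz}
Let $\alpha>0$. Suppose that a controller with memory satisfies $A+B_cK_h(\tau)+\alpha I\ge0$ and $J+B_dH_h(\theta)\ge0$ for all $h,\tau,\theta$. Suppose also that it achieves a decay rate $\eps$ under minimum dwell-time $\bar T$, with
\[
\eps e^{\eps\bar T}>\alpha .
\]
Then there are a vector $\lambda>0$, a bounded measurable gain $K_c$ on $[0,\bar T]$ and a constant gain $K_d$ such that $A+B_cK_c(\tau)+\alpha I\ge0$, $J+B_dK_d\ge0$ and
\begin{equation}\label{eq:design}
(A+B_cK_c(\bar T))\lambda<0,\qquad\Psi(\bar T)(J+B_dK_d)\lambda<\lambda,
\end{equation}
where $\dot\Psi=(A+B_cK_c)\Psi$ and $\Psi(0)=I$.
\end{theorem}

These are the conditions of \cite{Briat17} for the memoryless controller with gains $K_c(\min\{\tau,\bar T\})$ and $K_d$. The proof adapts the occupation measures of Markov decision theory \cite{Manne}.

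\begin{proof}
Start from $x_0=\one$. Let $x_h(\tau)\ge0$ be the state at time $\tau$ after the last jump of the history $h$, if no further jump occurs. Let $\mu$ be $\alpha$ times Lebesgue measure on $[\bar T,\infty)$, and write
\[
\langle\varphi_h\rangle=\sum_{k\ge0}\int\varphi_h\,\mu^{\otimes k}(dh).
\]
We have $\|x_h(\tau)\|\le Mne^{-\eps(T_0+\dots+T_{k-1}+\tau)}$ and $\int e^{-\eps\theta}\mu(d\theta)=\alpha e^{-\eps\bar T}/\eps<1$. All sums and integrals below therefore converge absolutely. The vector $z(\tau)=\langle x_h(\tau)\rangle$ decays exponentially. It is positive, since the empty history contributes at least $e^{-\alpha\tau}\one$.

Put $W(\tau)=\langle K_h(\tau)\diag x_h(\tau)\rangle$ and $\lambda=\int z\,d\mu$. Define $K_c(\tau)=W(\tau)\diag(z(\tau))^{-1}$ for $\tau<\bar T$, and
\[
K_c(\bar T)=\Bigl(\int W\,d\mu\Bigr)\diag(\lambda)^{-1},\qquad
K_d=\Bigl(\int\langle H_h(\theta)\diag x_h(\theta)\rangle\,\mu(d\theta)\Bigr)\diag(\lambda)^{-1}.
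\]
Each column of these gains is a weighted mean of the corresponding columns of the original gains. Boundedness and the two positivity constraints are thus preserved.

By Fubini's theorem, $z$ is locally absolutely continuous and $\dot z=Az+B_cW\one\ge-\alpha z$ almost everywhere. Consequently
\[
z(\bar T)=\Psi(\bar T)z(0),\qquad\lambda\ge z(\bar T),\qquad
(A+B_cK_c(\bar T))\lambda=\int\dot z\,d\mu=-\alpha z(\bar T)<0 .
\]
Separating the last dwell-time of each nonempty history gives $z(0)=\one+(J+B_dK_d)\lambda$. Hence $\lambda\ge\Psi(\bar T)\one+\Psi(\bar T)(J+B_dK_d)\lambda$. Since $\Psi(\bar T)\one>0$, this proves \eqref{eq:design}.
\end{proof}

\begin{remark}
For large $\alpha\bar T$, the threshold on $\eps\bar T$ in Theorem~\ref{th:stabz} is asymptotic to $\log(\alpha\bar T)$, in every dimension. Asymptotically, it cannot be lowered by more than a factor of two. Indeed, for $B_c=B_d=0$, \eqref{eq:design} is $(\mathrm L_1)$ for $(A^\T,J^\T)$. For the transpose of the system \eqref{eq:markov} given by Lemma~\ref{lem:chains}(a), where $\bar T=1$ and $\alpha=m+\eps$, feasibility requires $(1+\eps)e^\eps\ge\sqrt m/40$. The two lemmas used here hold for every $\eps>0$.
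\end{remark}

\section{Application to linear positive switched systems}\label{sec:sw}

Consider $\dot x=A_{\sigma(t)}x$ with Metzler matrices $A_1,\dots,A_N\in\mathbb R^{n\times n}$, $N\ge2$. Dwell-times and decay rates are defined as in Section~\ref{sec:prelim}, uniformly over the mode sequences. Let $\cA_i$ be the lift of $A_i$, and let $\alpha$ be the largest of the constants $\alpha$ of the modes. For $d=1$, statement (b) below is the sufficient condition of \cite{Zap} and \cite[Section 5.3]{Briat17}.

\begin{corollary}[Minimum dwell-time]
The following are equivalent:
\begin{enumerate}[(a)]
\item The switched system is exponentially stable under minimum dwell-time $\bar T>0$.
\item For some $d$, there are vectors $\lambda_i>0$ such that $\lambda_i^\T\cA_i<0$ and $\lambda_j^\T e^{\cA_i\bar T}<\lambda_i^\T$ for all $i\ne j$.
\end{enumerate}
If the system has decay rate $\eps$ and $\Lambda$ is defined as in Theorem~\ref{th:main}, then (b) holds for every
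\[
d\ge\frac{\log\bigl((N-1)(e+\Lambda)\bigr)}{\eps\bar T}.
\]
\end{corollary}
\begin{proof}
That (b) implies (a) follows as in \eqref{eq:all}, with $V=\lambda_{\sigma(t)}^\T x^{\otimes d}$.

Conversely, under (a) each $A_i$ is Hurwitz. Take $\mu_i$ and $R_i$ from Lemma~\ref{lem:R}, and let $g_i^\T=-\one^\T\cA_i^{-1}$. For $d$ as stated, $y=d\eps\bar T\ge1$ and
\[
\int e^{-d\eps\theta}\mu_i(d\theta)\le q:=e^{-y}(1+\Lambda)<\frac1{N-1}.
\]
Define
\[
\lambda_i^\T=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}g_{i_k}^\T R_{i_{k-1}}\cdots R_{i_0},\qquad i_0=i,
\]
where consecutive indices are distinct. As in the proof of Theorem~\ref{th:main}, each of the $(N-1)^k$ matrix products has norm at most $M^dq^k$, so the series converges. It satisfies $\lambda_i^\T=g_i^\T+\sum_{j\ne i}\lambda_j^\T R_i$. Statement (b) now follows from $R_i\cA_i\le0$ and $R_i\ge e^{\cA_i\bar T}$.
\end{proof}

\section{Conclusion}

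Applied to Kronecker powers, the linear copositive dwell-time conditions characterize the exponential stability of positive impulsive and switched systems. Under a minimum dwell-time and for fixed $\eps\bar T$, the required degree grows at most logarithmically with the dimension. For impulsive systems with $\eps\bar T\le1$, its worst-case order has been determined.

The lower bounds concern these linear programs only, and other certificates may need smaller degrees. We also leave open whether the dependence on unstable eigenvalues can be removed from \eqref{eq:kappa}, and what the exact threshold is in Theorem~\ref{th:stabz}.

\end{document}
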